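\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Dp}{\Delta_{\rm per}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information in G/G/1/1 Systems with Blocking:\\ Periodic Arrivals Are Optimal Without Feedback for Completely Monotone Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that sends updates, without feedback, to a single server that discards every update arriving during a service. Service times are i.i.d., have a finite second moment, and are completely monotone, i.e., their distribution is a mixture of exponentials. We show that periodic arrivals minimize the average age of information among all arrival processes of rate at most $\lambda$. The competing processes need not be renewal or stationary. The optimal period is $\max\{T^*,1/\lambda\}$, where the threshold $T^*$ minimizes an explicit function of one variable and is zero only for exponential service. Soysal and Ulukus showed that deterministic interarrival times minimize an upper bound on the age, and observed numerically that they minimize the exact age for exponential service. Our result proves their observation, and also covers hyperexponential service, gamma and Weibull service with shape parameter at most one, and Lomax service with finite variance. For i.i.d. interarrival times and the same service class, we give a lower bound on the age in terms of two interarrival moments, which is tight for periodic arrivals. Finally, we show by examples that periodic arrivals need not be optimal if the service time only has a decreasing failure rate, or has a log-concave density.
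\end{abstract}

\section{Introduction}

A monitor is only as well informed as the last update it has received. The age of information (AoI), which is the time since that update was generated, measures this staleness \cite{Kaul12}. Many sensors cannot see the state of the link or processor that carries their updates. The only thing such a sensor can choose is its timetable, and the usual choice is a fixed period. In this paper, we ask when this choice is the best one for a server that discards updates while it is busy.

The age of this blocking system is well understood when the arrival process is given. Reference \cite{Costa16} treats M/M/1/1 queues, reference \cite{Najm17} treats M/G/1/1 queues, and reference \cite{SU} gives the average age for general independent and identically distributed (i.i.d.) interarrival and service times. References \cite{Champati19} and \cite{Kesidis20} study the distribution of the age.

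A second line of work optimizes the generation times. When the source observes the server, references \cite{Yates15} and \cite{Sun17} show that it can pay to wait after a delivery, and reference \cite{Li26} optimizes sampling and preemption jointly. Less is known without feedback. Among i.i.d. interarrival times with a given mean, deterministic ones are best for first come first served and for preemptive servers with exponential service \cite{Talak18,SU}. These results parallel classical ones on loss and delay \cite{Benes59,Hajek83}. On the other hand, reference \cite{Wegener26} shows that a constant schedule can be suboptimal in a feedback-free model with several blocklengths. For the blocking system, reference \cite{SU} shows that deterministic interarrival times minimize an upper bound on the age. For the exact age, it gives numerical evidence with exponential service. We are not aware of an earlier proof, even in that case.

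The blocking system is hard to optimize because an arrival does not reset the server. Whether an update is accepted depends on the elapsed service time of an earlier update, and the distribution of that time depends on the whole past timetable. The source therefore faces a control problem with an infinite-dimensional state.

In this paper, we solve this problem for completely monotone service times with a finite second moment. Our main contribution, Theorem~\ref{thm:main}, is that a periodic source minimizes the average age among all feedback-free sources of rate at most $\lambda$. This includes sources with correlated interarrival times, bursts, and rates that vary in time. The optimal period is $\max\{T^*,1/\lambda\}$, with $T^*$ described in Theorem~\ref{thm:periodic}. It follows that, among i.i.d. interarrival times with a prescribed mean, deterministic ones are optimal exactly when the mean is at least $T^*$. Our second contribution, Theorem~\ref{thm:renewal}, is a lower bound on the age for i.i.d. interarrival times and the same service class. Our last contribution, Theorem~\ref{thm:examples}, shows that the main result fails in the larger class of decreasing failure rate (DFR) distributions, and in the log-concave class considered in \cite{SU}.

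The proof adds to the cost of each interarrival interval the increment of a potential function, so that every interval costs at least as much per unit time as the periodic schedule. This is the dissipativity method of optimal control \cite{Willems72,Angeli12}. The work lies in finding the potential. Ours has a quadratic part, which depends on the past arrivals through the state distribution of the server, and a nonlinear part, which depends on the future arrivals.

\section{System Model}

A source generates updates at times $0=t_0\le t_1\le\cdots$, with $t_i\to\infty$, and hands each one to a single server at once. The service times are i.i.d. copies of a positive random variable $S$ with complementary cdf $\bar F_S$. The arrival times may be random, with any joint distribution. The absence of feedback means that they are independent of the service times. We say that the arrival process has rate at most $\lambda$ if
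\begin{align}
\limsup_{H\to\infty}\frac1H E\big[\#\{i:t_i<H\}\big]\le\lambda .
\end{align}
The value $\lambda=\infty$ imposes no constraint.

\subsection{Blocking Discipline}

The server is initially idle. An update that finds it idle is called successful and is served to completion. All other updates are discarded. Among simultaneous arrivals, only the first can be successful. The age $\Delta(t)$ is $t$ minus the generation time of the last delivered update, with $\Delta(t)=t$ before the first delivery. The average age is
\begin{align}
\Delta=\liminf_{H\to\infty}\frac1H E\left[\int_0^H\Delta(t)\,dt\right].
\label{eqn:age}
\end{align}
For periodic arrivals the limit exists, so our results also hold with $\limsup$ in (\ref{eqn:age}).

\subsection{Completely Monotone Service Times}

We call $S$ completely monotone if, for some probability measure $\pi$ on $(0,\infty)$,
\begin{align}
\bar F_S(t)=\av{e^{-t/x}},\qquad\text{where }\av{f}=\int f(x)\,\pi(dx).
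\end{align}
Thus $S$ is exponential with a random mean $x$. The class contains the exponential, hyperexponential and Lomax distributions, and the gamma and Weibull distributions with shape parameter at most one. It is a standard model for long-tailed delays \cite{Feldmann98}. Whenever $S$ is completely monotone, we assume that $E[S^2]=2\av{x^2}$ is finite.

For an interval of length $y>0$, we define the following functions of $x$:
\begin{gather}
b_y=e^{-y/x},\qquad a_y=1-b_y,\qquad \tau_y=\frac{a_y}{1+b_y}=\tanh\frac{y}{2x},\\
V_y=\frac{y}{a_y},\qquad B_y=V_y-y=b_yV_y,\qquad C_y=V_y-\frac y2,\qquad w_y=V_yB_y .
\end{gather}
By continuity, $V_0=B_0=C_0=x$ and $w_0=x^2$. Primes on these functions are derivatives in $y$, and we omit the subscript $y$ when it is clear. We also define
\begin{align}
D(y)=\av{V_y},\qquad N(y)=\av{V_yC_y}=\av{w_y}+\frac y2D(y).
\label{eqn:DN}
\end{align}
With arrivals of period $y$, the time between successful updates has mean $D(y)$ and second moment $2N(y)$. The elementary properties of these functions are collected in Section~\ref{sec:elementary}.

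\section{G/G/1/1 with Blocking}

For i.i.d. interarrival times distributed as $Y$, with partial sums $A_j$, the average age is \cite[Theorem 1]{SU}
\begin{align}
\Delta=\frac{E[Y^2]}{2E[Y]}+\frac{\sum_{j\ge1}E[A_j\bar F_S(A_j)]}{1+\sum_{j\ge1}E[\bar F_S(A_j)]}+E[S].
\label{eqn:SU}
\end{align}
In this section, we first find the best period. Next, we show that no other feedback-free arrival process does better. We then return to i.i.d. interarrival times, and end with service times that are not completely monotone.

\subsection{Age for Deterministic Interarrival and Completely Monotone Service Times}

For period $T$, the sums in (\ref{eqn:SU}) are mixtures of geometric series, and the age is
\begin{align}
\Dp(T)=\frac T2+\frac{\av{w_T}}{D(T)}+E[S]=\frac{N(T)}{D(T)}+E[S].
\label{eqn:per}
\end{align}
The following lemma shows that a period at which $\Dp'\ge0$ becomes the best period when each successful update is charged a suitable price $k$.

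\begin{lemma}
\label{lem:price}
Consider completely monotone service times, and let $T>0$ satisfy $\Dp'(T)\ge0$. Put
\begin{align}
\beta=\frac{N'(T)}{D'(T)},\qquad k=\beta D(T)-N(T).
\label{eqn:betak}
\end{align}
Then $k\ge0$, and for every $y>0$,
\begin{align}
N(y)+k-\beta D(y)\ \ge\ \Omega(y):=\av{(C_y-C_T)(V_y-V_T)}.
\label{eqn:price}
\end{align}
Moreover, $\Omega(y)>0$ for $y\ne T$.
\end{lemma}

The proof of Lemma~\ref{lem:price} is given in Section~\ref{sec:price}. The lemma determines the shape of $\Dp$.

\begin{theorem}
\label{thm:periodic}
Consider a blocking server with completely monotone service times and $E[S^2]<\infty$. There is a $T^*\in[0,\infty)$ such that $\Dp'<0$ on $(0,T^*)$ and $\Dp'>0$ on $(T^*,\infty)$. If $S$ is exponential, then $T^*=0$. Otherwise $T^*>0$, and
\begin{align}
\Dp(T^*)\le\sqrt{2E[S^2]}<\frac{E[S^2]}{2E[S]}+E[S].
\label{eqn:sqrt}
\end{align}
\end{theorem}

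The proof of Theorem~\ref{thm:periodic} is given in Section~\ref{sec:periodic}. The last expression in (\ref{eqn:sqrt}) is the age of the zero-wait policy, which starts a fresh update whenever the server becomes idle.

\subsection{Age for Arbitrary Arrivals and Completely Monotone Service Times}

The next theorem is our main result.

\begin{theorem}
\label{thm:main}
Consider a blocking server with i.i.d. completely monotone service times and $E[S^2]<\infty$. Let $0<\lambda\le\infty$, with $\lambda<\infty$ if $S$ is exponential, and let $T=\max\{T^*,1/\lambda\}$. Every arrival process that is independent of the service times and has rate at most $\lambda$ satisfies
\begin{align}
\Delta\ge\Dp(T).
\end{align}
Periodic arrivals with period $T$ attain this bound. For i.i.d. interarrival times with a finite mean, equality requires ${\rm Pr}(Y\in\{0,T\})=1$.
\end{theorem}

The proof of Theorem~\ref{thm:main} is given in Section~\ref{sec:main}. When $1/\lambda<T^*$, the source should leave part of its budget unused. In the setting of \cite{SU}, where the mean interarrival time is prescribed, this gives a threshold.

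\begin{corollary}
Consider the server of Theorem~\ref{thm:main} and i.i.d. interarrival times with a prescribed mean $m>0$. Deterministic interarrival times minimize the average age if and only if $m\ge T^*$. In particular, they are optimal for every $m$ in a G/M/1/1 system with service rate $\mu$, where the minimum age is
\begin{align}
\frac m2\coth\frac{\mu m}{2}+\frac1\mu .
\end{align}
\end{corollary}
\begin{Proof}
For $m\ge T^*$, apply Theorem~\ref{thm:main} with $\lambda=1/m$. For $m<T^*$, take $Y\in\{0,T^*\}$ with mean $m$. Repeated arrivals are blocked, so the age is $\Dp(T^*)<\Dp(m)$. For exponential service, $N(m)/D(m)=C_m$ with $x=1/\mu$.
\end{Proof}

\subsection{Age for General Interarrival and Completely Monotone Service Times}

For i.i.d. interarrival times, we can name a periodic source that is at least as good as the given one, whether or not its period exceeds $T^*$.

\begin{theorem}
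\label{thm:renewal}
Consider a G/G/1/1 system with blocking, with i.i.d. interarrival times satisfying $0<E[Y^2]<\infty$, and with completely monotone service times satisfying $E[S^2]<\infty$. Then
\begin{align}
\Delta\ge\Dp\left(\frac{E[Y^2]}{E[Y]}\right).
\end{align}
\end{theorem}

The proof of Theorem~\ref{thm:renewal} is given in Section~\ref{sec:renewal}. The periodic source in this bound has the same first term in (\ref{eqn:SU}) as the given source, and its rate is no larger. Thus, for a fixed first term, deterministic interarrival times minimize the middle term.

\subsection{Age for DFR and Log-Concave Service Times}

Every completely monotone distribution is DFR. The next theorem shows that the DFR property alone is not enough for Theorem~\ref{thm:main}, and that log-concavity is not enough either.

\begin{theorem}
\label{thm:examples}
Consider a blocking server. In each of the following cases, some feedback-free arrival process of rate $\lambda$ has a strictly smaller average age than every constant period $T\ge1/\lambda$:
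\begin{enumerate}
\item[(a)] $\lambda=2$, and $S$ has the DFR distribution $\bar F_S(t)=\exp\left(-t-\frac1{10}\min\{t,\frac12\}\right)$;
\item[(b)] $\lambda=3/2$, and $S$ is uniform on $[0,1]$.
\end{enumerate}
In case (a), the better process can be chosen with i.i.d. interarrival times.
\end{theorem}

The proof of Theorem~\ref{thm:examples} is given in Section~\ref{sec:examples}.

\section{Conclusions}

We found the minimum average age that a source without feedback can achieve through a blocking server, under a rate constraint, when service times are completely monotone with a finite second moment. A periodic source attains the minimum, and its period is found by a one-dimensional search. The conclusion can fail for DFR and for log-concave service times. We do not know the exact class of service distributions for which it holds.

\section{Appendix}

Throughout the appendix, Chebyshev's inequality refers to the fact that two functions of one random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.

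\subsection{Proof of Lemma~\ref{lem:price}}
\label{sec:price}

Since $D'>0$, the condition $\Dp'(T)\ge0$ is equivalent to $k\ge0$. Let $R(y)=N(y)+k-\beta D(y)$, so that $R(T)=R'(T)=0$. Write
\begin{align}
\delta=y-T,\qquad c=C_y-C_T,\qquad d=V_y-V_T=c+\delta/2 .
\label{eqn:cd}
\end{align}
Both $c$ and $d$ have the sign of $\delta$, so $\Omega(y)=\av{cd}>0$ for $y\ne T$. Put $f=V_T+C_T-\beta$, which is increasing in $x$. Expanding $R(y)-R(T)-\delta R'(T)$ gives
\begin{align}
R(y)=\Omega(y)+\av{f\,C_T'\,\varrho},\qquad \varrho=\int_T^y\left(\frac{C_r'}{C_T'}-1\right)dr .
\end{align}
By Lemma~\ref{lem:elementary}(a), $\varrho\ge0$. By Lemma~\ref{lem:elementary}(b), the ratio $C_r'/C_T'$ is nondecreasing in $x$ for $r>T$ and nonincreasing in $x$ for $r<T$. Hence $\varrho$ is nondecreasing in $x$, for either sign of $\delta$.

Next, $R'(T)=0$ and $V'=C'+1/2$ give $\av{fC_T'}=(\beta-\av{C_T})/2$. This is nonnegative, because $\beta\ge N(T)/D(T)\ge\av{C_T}$ by Chebyshev's inequality. The same inequality under the measure proportional to $C_T'\,d\pi$ now gives
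\begin{align}
\av{fC_T'\varrho}\av{C_T'}\ge\av{fC_T'}\av{C_T'\varrho}\ge0,
\end{align}
which proves (\ref{eqn:price}).

\subsection{Proof of Theorem~\ref{thm:periodic}}
\label{sec:periodic}

If $\Dp'(T)=0$, then $k=0$, and Lemma~\ref{lem:price} shows that $T$ is the unique global minimizer of $\Dp$. Hence the continuous function $\Dp'$ has at most one zero. If it has one, we call it $T^*$, and the stated signs follow. If it has none, then $\Dp'>0$ because $\Dp(T)\ge T/2$, and we set $T^*=0$.

For exponential service, $\Dp(T)=C_T+E[S]$ is increasing. Otherwise $\av{x^2}>\av{x}^2$. Since $w_T\le x^2$ and $C_T\ge x$,
\begin{align}
\Dp(T)\le\frac T2+\av{x}+\frac{\av{x^2}}{T/2+\av{x}} .
\end{align}
At $T=2(\sqrt{\av{x^2}}-\av{x})>0$, the right side equals $2\sqrt{\av{x^2}}=\sqrt{2E[S^2]}$. This is strictly less than $\av{x}+\av{x^2}/\av{x}=\Dp(0+)$. Therefore $T^*>0$, and (\ref{eqn:sqrt}) holds.

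\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

By Theorem~\ref{thm:periodic}, $T>0$ and $\Dp'(T)\ge0$. Take $\beta$ and $k$ from (\ref{eqn:betak}). The quantity $k+\av{w_T}$ is positive and has the dimension of a squared time. We choose the unit of time so that
\begin{align}
k+\av{w_T}=1 .
\label{eqn:normal}
\end{align}
For each $x$, and for $r\ge0$ and $v,u\ge x$, define
\begin{align}
\ell_r(v)=w_r\left(\frac1{D(r)}-\frac27(v-V_r)\right),\quad
g(v)=\inf_{r\ge0:\,V_r\le v}[\ell_r(v)]^+,\quad
\Psi(u)=\int_x^u g(v)\,dv .
\label{eqn:g}
\end{align}
Since $0\le g\le[\ell_0]^+$, we have $0\le\Psi\le 7x^2/(4\av{x}^2)$. For functions $\xi$ and $u$ of $x$, our potential is
\begin{align}
\Phi(\xi,u)=\av{w_T\xi-\frac{\xi^2}2-\Psi(u)} .
\end{align}
The proof rests on the following inequality for one interval, which is proved in Section~\ref{sec:step}.

\begin{lemma}
\label{lem:step}
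Let $y>0$. Let $\xi\ge0$ be a bounded function with $\av{\xi}=1$, and let $\tilde u\ge x$ be a function with $\tilde u-x$ bounded. Put $p=\av{a\xi}$, $\tilde\xi=b\xi+p$ and $u=y+b\tilde u$. Then, under (\ref{eqn:normal}),
\begin{align}
\frac{y^2}2+y\av{b\xi\tilde u}+kp-\beta y+\Phi(\tilde\xi,\tilde u)-\Phi(\xi,u)\ \ge\ \frac{y\,\Omega(y)}{400\,D(y)} .
\label{eqn:step}
\end{align}
\end{lemma}

\emph{Reduction to the successful arrivals.} Fix a horizon $H$. Let $0=Z_0<Z_1<\cdots$ be the successful arrival times, let $S_l$ be the service time that starts at $Z_l$, and let $Z(t)$ be the last successful arrival time in $[0,t]$. The difference $\Delta(t)-(t-Z(t))$ equals $Z_l-Z_{l-1}$ during service $l\ge1$, and is zero at all other times. Therefore
\begin{align}
\int_0^H\Delta(t)\,dt=\int_0^H(t-Z(t))\,dt+\sum_{l\ge1}(Z_l-Z_{l-1})\min\{S_l,[H-Z_l]^+\}.
\end{align}
Let $J$ be the expectation of the first integral on the right. That integral is at least $(t-Z(t))^2/2$ for each $t\le H$, so
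\begin{align}
E[t-Z(t)]\le\sqrt{2J},\qquad 0\le t\le H .
\label{eqn:sqrtJ}
\end{align}
Since $S_l$ is independent of $Z_0,\dots,Z_l$, keeping only the terms with $Z_l\le H-L$ gives the first inequality below, for any $0<L<H$:
\begin{align}
J+E[\min\{S,L\}]\big[H-L-\sqrt{2J}\big]^+\le E\left[\int_0^H\Delta(t)\,dt\right]\le J+E[S]H .
\label{eqn:sandwich}
\end{align}
For period $T$, the renewal reward theorem gives $J/H\to N(T)/D(T)$, so the limit in (\ref{eqn:age}) exists and equals $\Dp(T)$. For the lower bound, we may assume that $\Delta<\infty$, and let $H\to\infty$ along a sequence that attains (\ref{eqn:age}). Then $J=O(H)$. By (\ref{eqn:sandwich}), it suffices to prove that, along this sequence,
\begin{align}
\liminf\frac JH\ge\frac{N(T)}{D(T)} .
\label{eqn:goal}
\end{align}

\emph{State variables.} We condition on the arrival times. Repeated arrival times have no effect, and neither do arrivals at or after $H$. We may thus take $0=t_0<\dots<t_n=H$, where $n$ is at most the original number of arrivals in $[0,H)$. Let $y_i=t_{i+1}-t_i$, let $p_i$ be the probability that arrival $i$ is successful, and let $P=p_1+\dots+p_n$. Successful arrivals are separated by at least their service times. Hence $P=O(H)$, uniformly over the arrival times, by the elementary renewal theorem. Define
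\begin{align}
\xi_i=\sum_{j\le i}p_je^{-(t_i-t_j)/x},\qquad m_i=\sum_{j\le i}p_j(t_i-t_j)e^{-(t_i-t_j)/x}=\sum_{l<i}y_l\xi_le^{-(t_i-t_l)/x}.
\end{align}
Just after $t_i$, exactly one update is in service, and it is update $j$ with probability $p_j\bar F_S(t_i-t_j)$. Thus $\av{\xi_i}=1$ and $\av{m_i}=E[t_i-Z(t_i)]$. It follows that
\begin{align}
\xi_0=1,\qquad \xi_{i+1}=b_{y_i}\xi_i+p_{i+1},\qquad p_{i+1}=\av{a_{y_i}\xi_i},\qquad J=\sum_{i<n}\left(\frac{y_i^2}2+y_i\av{m_i}\right).
\label{eqn:state}
\end{align}
Next, define $u_n=x$ and, backwards in time, $u_i=y_i+b_{y_i}u_{i+1}$. Each $u_i$ is a convex combination of $V_{y_i}\ge x$ and $u_{i+1}$, so $u_i\ge x$. Also $u_i\le x+H$. Exchanging the order of summation in (\ref{eqn:state}) gives
\begin{align}
J=\sum_{i<n}\left(\frac{y_i^2}2+y_i\av{b_{y_i}\xi_iu_{i+1}}\right)-\av{xm_n}.
\label{eqn:J}
\end{align}

\emph{Summing over the intervals.} We apply Lemma~\ref{lem:step} with $(y,\xi,\tilde u)=(y_i,\xi_i,u_{i+1})$ and sum over $i<n$. The potential telescopes, and $\Phi(\xi_n,u_n)-\Phi(\xi_0,u_0)\le\av{x^2\xi_n}+K_0$, where $K_0$ depends only on $\pi$. Hence
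\begin{align}
J+kP\ge\beta H-\av{xm_n}-\av{x^2\xi_n}-K_0+\sum_{i<n}\frac{y_i\,\Omega(y_i)}{400\,D(y_i)} .
\label{eqn:summed}
\end{align}
We have $\xi_n\le1+P$ and $m_n\le(1+P)x$. Splitting at $x=L$ and using (\ref{eqn:sqrtJ}), we get
\begin{align}
\av{xm_n}+\av{x^2\xi_n}\le L\sqrt{2J}+L^2+2(1+P)\av{x^2\,1\{x>L\}} .
\end{align}
We now average over the arrival times, using Jensen's inequality for the square root, and keep the symbols $J$ and $P$ for the averages. Dividing by $H$, and letting first $H\to\infty$ and then $L\to\infty$, gives
\begin{align}
\liminf\frac{J+kP}{H}\ge\beta=\frac{N(T)+k}{D(T)} .
\label{eqn:priced}
\end{align}
If $T=T^*$, then $k=0$, and this is (\ref{eqn:goal}).

\emph{The rate constraint.} If $T>T^*$, then $T=1/\lambda$, and (\ref{eqn:goal}) follows from (\ref{eqn:priced}) once we show that
\begin{align}
\limsup\frac PH\le\frac1{D(T)} .
\label{eqn:throughput}
\end{align}
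This says that periodic arrivals maximize the throughput, as in \cite{Benes59} for exponential service and renewal arrivals. We condition on the arrival times again. Squaring the recursion in (\ref{eqn:state}) gives
\begin{align}
\av{\xi_{i+1}^2}=\av{b_{y_i}^2\xi_i^2}+2p_{i+1}-p_{i+1}^2 .
\label{eqn:energy}
\end{align}
Let $q=T/D(T)$ and $f=q/\tau_T$. Then $\av{f^2}<\infty$, and $q+\av{f}=2$ because $1+1/\tau_T=2/a_T$. We sum (\ref{eqn:energy}) over $i<n$ and use
\begin{align}
(1-b^2)\xi^2=\frac{(a\xi)^2}{\tau}\ge2fa\xi-f^2\tau,\qquad p^2\ge2qp-q^2,\qquad \sum_{i<n}a_{y_i}\xi_i\ge P-\xi_n .
\end{align}
With $\Gamma(y)=(q^2+\av{f^2\tau_y})/2$, the result is
\begin{align}
2P\ge4P-2\sum_{i<n}\Gamma(y_i)+\av{\xi_n^2-2f\xi_n}-1\ge4P-2\sum_{i<n}\Gamma(y_i)-\av{f^2}-1 .
\end{align}
The function $\Gamma$ is positive and concave on $[0,\infty)$, and $\Gamma(T)=q$. Its tangent $\alpha_0+\alpha_1y$ at $T$ therefore has $\alpha_0\ge0$ and $\alpha_0+\alpha_1T=q$. Thus $P\le\alpha_0n+\alpha_1H+(\av{f^2}+1)/2$. Since $\limsup E[n]/H\le1/T$, we obtain (\ref{eqn:throughput}).

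Finally, suppose that the interarrival times are i.i.d. with a finite mean and that ${\rm Pr}(Y\notin\{0,T\})>0$. By the renewal reward theorem, the expectation of the last sum in (\ref{eqn:summed}) grows at least linearly in $H$. Then (\ref{eqn:priced}) and (\ref{eqn:goal}) are strict, and $\Delta>\Dp(T)$.

\subsection{Proof of Lemma~\ref{lem:step}}
\label{sec:step}

\emph{Step 1: Bounds on the parameters.} By (\ref{eqn:DN}), (\ref{eqn:betak}) and (\ref{eqn:normal}), $\beta-T/2=1/D(T)$. The equation $N'(T)=\beta D'(T)$ then becomes
\begin{align}
\frac{D(T)^2}2=\av{V_T'}-D(T)\av{w_T'} .
\end{align}
Let $\theta=\av{w_T/x^2}\le1$. By Lemma~\ref{lem:elementary}(d) and (f), and since $T\le D(T)$, the right side is at most $\frac94(\frac12-\frac\theta6)+D(T)^2\frac\theta6$. Hence
\begin{align}
T\le D(T)\le\frac32,\qquad \av{x^2}\le\av{w_T}+\frac{T^2}{12}\le\frac{19}{16} .
\label{eqn:param}
\end{align}

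\emph{Step 2: Decomposition.} Let $\Theta$ be the left side of (\ref{eqn:step}). Put $z=\tilde u-V$ and $h=w_y-w_T$. Then $u=V+bz$ and $yb\tilde u=a(w_y+Bz)$. As in (\ref{eqn:energy}), $\langle\tilde\xi^2\rangle=\av{b^2\xi^2}+2p-p^2$. The terms that are linear in $p$ cancel by (\ref{eqn:normal}), leaving
\begin{align}
\Theta=\frac{y^2}2-\beta y+\frac{p^2}2+\av{a\xi(Bz+h)+\frac{1-b^2}2\xi^2-\int_{V+bz}^{V+z}g(v)\,dv}.
\end{align}
Write $\xi=V/D(y)+\eta$ and $p_*=y/D(y)$. Then $\av{\eta}=0$ and $p=p_*+\av{a\eta}$. Since $(1-b^2)V/D(y)=(2-a)p_*$,
\begin{align}
\frac{p^2}2+\av{\frac{1-b^2}2\xi^2}=p_*+\frac{\av{a\eta}^2}2+\av{\frac{1-b^2}2\eta^2}.
\end{align}
Also, $y^2/2-\beta y+p_*(1+\av{h})=p_*(N(y)+k-\beta D(y))$. Lemma~\ref{lem:price} now gives
\begin{align}
\Theta\ge p_*\Omega(y)+\av{Q_1}+\av{Q_2},
\label{eqn:decomp}
\end{align}
where, with $\vartheta=\frac{7b}{2(1+b)^2}=\frac78(1-\tau^2)$,
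\begin{align}
Q_1&=ah\eta+(1-\vartheta)\frac{1-b^2}2\eta^2,\\
Q_2&=aBz\xi+\vartheta\frac{1-b^2}2\eta^2-\int_{V+bz}^{V+z}g(v)\,dv .
\label{eqn:Q2}
\end{align}

\emph{Step 3: The term $Q_1$.} Minimizing over $\eta$ gives
\begin{align}
Q_1\ge-\frac{2(1+\tau)}{1+7\tau^2}\,ah^2 .
\label{eqn:Q1min}
\end{align}
We use the notation (\ref{eqn:cd}), and may assume that $y\ne T$. By Lemma~\ref{lem:elementary}(d), $|h|/x\le\min\{|c|,\bar\tau|\delta|/3\}$, where $\bar\tau=\tau$ if $y>T$ and $\bar\tau=1$ if $y<T$. Since $cd=|c|(|c|+|\delta|/2)$,
\begin{align}
\frac{h^2}{x^2\,cd}\le\frac{|h|/x}{|h|/x+|\delta|/2}\le\frac{2\bar\tau}{3+2\bar\tau} .
\end{align}
For all $\tau\ge0$, we have
\begin{align}
\frac{2(1+\tau)}{1+7\tau^2}\cdot\frac25\le\frac{21}{25},\qquad \frac{2(1+\tau)}{1+7\tau^2}\cdot\frac{2\tau}{3+2\tau}\le\frac27 .
\end{align}
The first inequality is $147\tau^2-20\tau+1\ge0$, where the discriminant is negative. The second is $14\tau^3+7\tau^2-12\tau+3\ge0$, where the left side is convex and has the tangent $0.088+0.32\tau$ at $\tau=0.4$.

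By Lemma~\ref{lem:elementary}(a), $cd$ is decreasing in $x$, while $x^2/V$ and $V$ are increasing in $x$. Two applications of Chebyshev's inequality give
\begin{align}
\av{ax^2cd}=y\av{\frac{x^2}Vcd}\le y\av{\frac{x^2}V}\Omega(y)\le p_*\av{x^2}\Omega(y).
\label{eqn:cheb}
\end{align}
Combining (\ref{eqn:Q1min})--(\ref{eqn:cheb}), we obtain
\begin{align}
\av{Q_1}\ge-p_*\av{x^2}\Omega(y)\cdot\begin{cases}21/25,&y\le T,\\ 2/7,&y>T.\end{cases}
\label{eqn:Q1}
\end{align}

\emph{Step 4: The term $Q_2$.} Minimizing the first two terms of (\ref{eqn:Q2}) over $\eta$ gives $awz/D(y)-(1-b^2)wz^2/7$. This is the integral of $\ell_y$ from $V+bz$ to $V+z$, so
\begin{align}
Q_2\ge\int_{V+bz}^{V+z}(\ell_y(v)-g(v))\,dv .
\label{eqn:Q2int}
\end{align}
Let $z_0=7/(2D(y))$, so that $\ell_y(V+z_0)=0$. By (\ref{eqn:g}), $g\le\ell_y$ on $[V,V+z_0]$ and $g=0$ beyond $V+z_0$. Hence $Q_2\ge0$ for $0\le z\le z_0$. For $z\ge z_0$, the expression (\ref{eqn:Q2}) is nondecreasing in $z$, because $\xi\ge0$ and the integral can only decrease. Thus $Q_2\ge0$ for all $z\ge0$.

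For $z<0$, we need a lower bound on $g$. We first show that, at every interval length $r>0$,
\begin{align}
\left(\frac{D(r)}{w_r}\right)'\ge\frac{V_r'}{w_r} .
\label{eqn:ode}
\end{align}
By the lower bound on $-w'$ in Lemma~\ref{lem:elementary}(d), it suffices that $\av{C_r'}+D(r)C_r'/x\ge C_r'$. This is clear if $x\le D(r)$. If $x>D(r)$, then $x>\av{C_r}$, and Lemma~\ref{lem:elementary}(c) with Jensen's inequality gives
\begin{align}
C_r'\le\frac r{6x}\le\frac r{6\av{C_r}}\le\av{\frac r{6C_r}}\le\av{C_r'} .
\end{align}
This proves (\ref{eqn:ode}).

Now let $x\le v\le V$, and let $r$ satisfy $V_r\le v$, so that $r\le y$. Put $\rho=V-V_r$ and $M=\max\{D(y),D(r)+\rho\}$. Since $w$ decreases with the interval length, integrating (\ref{eqn:ode}) from $r$ to $y$ gives $D(y)/w_y\ge(D(r)+\rho)/w_r$. Hence $\bar w=Mw_y/D(y)$ satisfies $w_y\le\bar w\le w_r$, and
\begin{align}
\ell_y(v)-[\ell_r(v)]^+\le\ell_y(v)-\bar w\left(\frac1{D(r)}-\frac27(v-V_r)\right).
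\end{align}
The right side is nondecreasing in $v$. Evaluating it at $v=V$ and using $M-D(r)\ge\rho$, we find
\begin{align}
\ell_y(v)-[\ell_r(v)]^+\le\frac{w_y}{D(y)}\left(\frac27M\rho-\frac{M-D(r)}{D(r)}\right)\le\frac{2w_y}{7D(y)}\,\rho\left(M-\frac7{2D(r)}\right).
\end{align}
By Lemma~\ref{lem:elementary}(a), $\rho\le V_y'(y-r)$ and $M\le D(r)+y-r$. Therefore, on $[x,V]$,
\begin{align}
\ell_y-g\le\frac{2wV'}{7D(y)}\,\nu(y),\qquad \nu(y)=\sup_{0\le r\le y}(y-r)\left(y-r+D(r)-\frac7{2D(r)}\right)\ge0 .
\label{eqn:nu}
\end{align}
For $z<0$, the integral in (\ref{eqn:Q2int}) runs backwards over a subinterval of $[x,V]$ of length $a|z|\le a(V-x)$. Using $aw=yB$ and Lemma~\ref{lem:elementary}(e), we conclude that, whatever the sign of $z$,
\begin{align}
Q_2\ge-\frac27\,p_*B(V-x)V'\,\nu(y)\ge-\frac3{28}\,p_*x^2\,\nu(y).
\label{eqn:Q2final}
\end{align}

\emph{Step 5: The function $\nu$.} We show that
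\begin{align}
\nu(y)=0\ \text{ for }y\le T,\qquad \nu(y)\le5\,\Omega(y)\ \text{ for }y>T .
\label{eqn:nubound}
\end{align}
By (\ref{eqn:param}), there is a $y_0\ge T$ with $D(y_0)=3/2$. Put $\zeta=y-y_0$. The arithmetic mean of the two factors in the definition of $\nu$ is
\begin{align}
\zeta+(y_0-r)+\frac{D(r)}2-\frac7{4D(r)} .
\label{eqn:mean}
\end{align}
Recall that $1/2\le D'\le1$. If $r\le y_0$, then $y_0-r\le3-2D(r)$, and (\ref{eqn:mean}) is at most $\zeta+3-\sqrt{21/2}$. If $r\ge y_0$, then $y_0-r\le3/2-D(r)$, and (\ref{eqn:mean}) is at most $\zeta+3/2-\sqrt{7/2}$. Both bounds are below $\zeta-0.24$. Since the first factor is nonnegative,
\begin{align}
\nu(y)\le\big([\zeta-0.24]^+\big)^2 .
\end{align}
This proves (\ref{eqn:nubound}) for $\zeta\le0.24$, and in particular for $y\le T$.

Let $\zeta>0.24$. By Chebyshev's inequality, $D(y_0)(D(y_0)-y_0)\le\av{w_{y_0}}\le\av{w_T}\le1$, so $y_0\ge5/6$. By Lemma~\ref{lem:elementary}(c), Jensen's inequality in $x^2$, and (\ref{eqn:param}), we have $\av{C_r'}\ge r/(2\sqrt{r^2+10.7})$. This lower bound increases with $r$, so
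\begin{align}
\av{c}\ge\frac12\sqrt{\left(\tfrac56+\zeta\right)^2+10.7}-\frac12\sqrt{\left(\tfrac56\right)^2+10.7}\ \ge\ \max\left\{0.12\,\zeta,\ \frac4{15}(\zeta-0.31)\right\}.
\end{align}
The first linear bound follows from the tangent at $\zeta=0$, whose slope exceeds $0.123$. The second follows from the Cauchy--Schwarz inequality $\frac12\sqrt{r^2+10.7}\ge\frac4{15}r+\frac{\sqrt{161}}{30}\sqrt{10.7}$. There the last term exceeds $1.3835$, while the subtracted constant is below $1.6878$.

By Jensen's inequality and $\delta\ge\zeta$, we have $\Omega(y)\ge\av{c}(\av{c}+\zeta/2)$. For $\zeta\le1/2$, this gives
\begin{align}
5\,\Omega(y)\ge0.372\,\zeta^2\ge(0.52\,\zeta)^2\ge(\zeta-0.24)^2 .
\end{align}
For $\zeta\ge1/2$, it gives
\begin{align}
5\,\Omega(y)\ge5\cdot\frac4{15}\cdot\frac{23}{30}(\zeta-0.31)(\zeta-0.11)\ge(\zeta-0.31)(\zeta-0.11)\ge(\zeta-0.24)^2 .
\end{align}
This proves (\ref{eqn:nubound}).

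\emph{Step 6: Conclusion.} We insert (\ref{eqn:Q1}), (\ref{eqn:Q2final}) and (\ref{eqn:nubound}) into (\ref{eqn:decomp}), and use (\ref{eqn:param}). This gives
\begin{align}
\Theta&\ge\left(1-\frac{19}{16}\cdot\frac{21}{25}\right)p_*\Omega(y)=\frac1{400}\,p_*\Omega(y),&&y\le T,\\
\Theta&\ge\left(1-\frac{19}{16}\left(\frac27+\frac{15}{28}\right)\right)p_*\Omega(y)=\frac{11}{448}\,p_*\Omega(y),&&y>T .
\end{align}
In both cases, (\ref{eqn:step}) holds.

\subsection{Proof of Theorem~\ref{thm:renewal}}
\label{sec:renewal}

Let $\hat Y$ have the size-biased distribution of $Y$, and let $T=E[\hat Y]=E[Y^2]/E[Y]$. Put
\begin{align}
U=\frac1{1-E[e^{-Y/x}]},\qquad \tilde B=U\,E[Ye^{-Y/x}] .
\end{align}
Summing the geometric series shows that the middle term of (\ref{eqn:SU}) is $\langle U\tilde B\rangle/\av{U}$. For fixed $x$, both $B_y$ and $1/V_y$ are decreasing in $y$, and $B_y$ is convex. The inequalities of Chebyshev and Jensen give
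\begin{align}
\tilde B=\frac{E[B_{\hat Y}/V_{\hat Y}]}{E[1/V_{\hat Y}]}\ge E[B_{\hat Y}]\ge B_T .
\end{align}
The derivative of $\log(U/V_T)$ with respect to $1/x$ is $B_T-\tilde B\le0$. Hence $U/V_T$ is nondecreasing in $x$, as is $B_T$. By Chebyshev's inequality under the measure proportional to $V_T\,d\pi$,
\begin{align}
\frac{\langle U\tilde B\rangle}{\av{U}}\ge\frac{\av{UB_T}}{\av{U}}\ge\frac{\av{V_TB_T}}{\av{V_T}}=\frac{\av{w_T}}{D(T)} .
\end{align}
The first term of (\ref{eqn:SU}) is $T/2$, so the theorem follows from (\ref{eqn:per}).

\subsection{Proof of Theorem~\ref{thm:examples}}
\label{sec:examples}

(a) Let $\theta=e^{1/20}-1<0.06$, and evaluate $a$, $b$, $B$ and $C$ at $x=1$. For $t\ge1/2$, we have $\bar F_S(t)=e^{-t}/(1+\theta)$. For a period $T\ge1/2$, (\ref{eqn:SU}) therefore gives
\begin{align}
\Delta=\frac T2+\frac{B_T}{1+\theta a_T}+E[S].
\end{align}
Since $B_T'<0$ and $b_TB_T\le1$, the derivative in $T$ is at least $C_T'-\theta$. This is positive, because $C_T'>0.08$ by Lemma~\ref{lem:elementary}(c). The best admissible period is thus $1/2$, where the middle term exceeds $0.7$.

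Now let $Y=1/2\pm\epsilon$ with equal probabilities. If $\bar F_S(t)$ were equal to $e^{-t}/(1+\theta)$ at all values of the $A_j$, each of the two sums in (\ref{eqn:SU}) would be a smooth even function of $\epsilon$, and would change by $O(\epsilon^2)$. For small $\epsilon>0$, the only value at which this equality fails is $A_1=1/2-\epsilon$. It adds $\alpha\epsilon+O(\epsilon^2)$ to the denominator and $\alpha\epsilon/2+O(\epsilon^2)$ to the numerator, where $\alpha=\bar F_S(1/2)/20$. Since the ratio exceeds $0.7$, it decreases by an amount of order $\epsilon$. The first term of (\ref{eqn:SU}) increases by only $\epsilon^2$. Hence the age decreases for small $\epsilon$.

(b) By (\ref{eqn:SU}), a period $T\in[2/3,1]$ gives
\begin{align}
\Delta-E[S]=\frac T2+\frac{T(1-T)}{2-T}=\frac12+\frac{(1-T)(3T-2)}{2(2-T)}\ge\frac12,
\end{align}
and a period $T\ge1$ gives $T/2\ge1/2$. Now repeat the interarrival times $\frac12,\frac12,\frac12,\frac12,1,1$. This process has rate $3/2$, and every repetition starts with an idle server. The first four arrivals are successful with probabilities $1,\frac12,\frac34,\frac58$. The values of $E[t_i-Z(t_i)]$ at the six arrivals are therefore $0,\frac14,\frac18,\frac3{16},\frac5{32},0$. Each repetition has length $4$ and contributes
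\begin{align}
4\cdot\frac18+2\cdot\frac12+\frac12\left(\frac14+\frac18+\frac3{16}\right)+\frac5{32}=\frac{31}{16}
\end{align}
to $J$. The bounds (\ref{eqn:sandwich}) hold for any service distribution, so $\Delta-E[S]=31/64<1/2$.

\subsection{Elementary Inequalities}
\label{sec:elementary}

\begin{lemma}
\label{lem:elementary}
The following statements hold for all $x,y>0$.
\begin{enumerate}
\item[(a)] $V$, $B$, $C$ and $x^2/V$ are increasing in $x$. The derivative $C'=V'-\frac12=B'+\frac12$ is an increasing function of $y/x$, with values in $(0,\frac12)$. In particular, $C\ge x$.
\item[(b)] For $r>y$, the ratio $C_r'/C_y'$ is nondecreasing in $x$.
\item[(c)] $\displaystyle \frac y{6C}\le\frac y{2\sqrt{y^2+9x^2}}\le C'\le\frac y{6x}$.
\item[(d)] $\displaystyle \frac{wC'}x\le-w'\le\min\left\{\frac{wy}{6x^2},\ xC',\ \frac{x\tau}3\right\}$. In particular, $0\le x^2-w\le y^2/12$.
\item[(e)] $B(V-x)V'\le3x^2/8$.
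\item[(f)] $\displaystyle V'\le\frac98-\frac{3w}{8x^2}$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Let $s=y/x$, $\sigma=s/2$ and
\begin{align}
\Lambda(\sigma)=\coth\sigma-\frac1\sigma=\sum_{j\ge1}\frac{2\sigma}{\sigma^2+j^2\pi^2},
\end{align}
where, in this series only, $\pi$ is the usual constant. The series shows that $\Lambda/\sigma$ decreases from $1/3$. Thus $\Lambda\le\sigma/3$ and $\sigma\Lambda'\le\Lambda$. Direct calculation gives $C=x\sigma\coth\sigma$ and
\begin{gather}
w=\frac{x^2\sigma^2}{\sinh^2\sigma},\qquad -w'=\frac{w\Lambda}x,\qquad -B'=\frac{B(V-x)}{xy}=\frac w{x^2}\cdot\frac{s-a}{s^2},
\label{eqn:formulas}\\
C'=\phi(s):=\frac{\sinh s-s}{2(\cosh s-1)}=\frac{\Lambda+\sigma\Lambda'}2 .
\end{gather}

(a) The functions $V=y/a$ and $x^2/V=xa/s$ are increasing in $x$, and $B$ and $C$ differ from $V$ by terms free of $x$. Moreover, $\phi(0+)=0$, $\phi'(s)=\sigma\Lambda/(2\sinh^2\sigma)>0$, and $B'<0$.

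(b) Let $\varepsilon(s)=s\phi'(s)/\phi(s)$. Since $\log(C_r'/C_y')=\int_y^r\varepsilon(t/x)\,dt/t$, it suffices to show that $\varepsilon$ is nonincreasing. From $\phi'=\frac12-\phi\coth\sigma$, we get $\varepsilon=s/(2\phi)-s\coth\sigma$. Hence $\varepsilon'=\chi/(2\phi)$, where $\chi=1-\varepsilon-4\phi^2$. Now $\chi(0+)=0$, and $\chi'=-\chi/(2\phi)-8\phi\phi'$ is negative wherever $\chi\ge0$. Therefore $\chi\le0$.

(d) The lower bound follows from $C'\le\Lambda$. For the upper bounds, $\Lambda\le\sigma/3$ gives
\begin{align}
-w'\le\frac{wy}{6x^2}=\frac{x\sigma^3}{3\sinh^2\sigma} .
\end{align}
The right side is at most $xC'$ because $\sinh s-s\ge s^3/6$. It is at most $x\tau/3$ by Lazarevi\'c's inequality $(\sinh\sigma/\sigma)^3\ge\cosh\sigma$ \cite{Mitrinovic70}. The last assertion follows by integrating $0\le-w'\le y/6$.

(c) The first inequality follows from $C^2=w+y^2/4\ge x^2+y^2/6$, and the last from $C'\le\Lambda\le\sigma/3$. The middle one states that
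\begin{align}
\left(1+\frac9{s^2}\right)(\sinh s-s)^2-(\cosh s-1)^2=\sum_{j\ge2}\frac{9(2^{2j+1}-4j-4)-(4j-2)(2j+1)(2j+2)}{(2j+2)!}\,s^{2j}
\end{align}
is nonnegative. At $j=2$, both products in the numerator equal $180$. With each increase of $j$, the first is multiplied by at least four and the second by less than four. Hence all coefficients are nonnegative.

(e) By (\ref{eqn:formulas}) and (c),
\begin{align}
B(V-x)V'=xy\left(\frac14-C'^2\right)\le\frac{9x^3y}{4(y^2+9x^2)}\le\frac{3x^2}8 .
\end{align}

(f) The inequality $\tanh\sigma\le\sigma$ gives $a\le2s/(s+2)$, and so $(s-a)/s^2\ge1/(s+2)$. Thus $V'\le1-w/(x^2(s+2))$. Since $x^2/w\ge1+s^2/12$, it suffices that $3-8/(s+2)\le1+s^2/12$, i.e., that $s^3+2s^2+48\ge24s$. This follows from $s^3+16\ge12s$ and $2s^2+18\ge12s$.
\end{Proof}

\end{document}
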